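# Nearly Linear Cost in the Simulation of Markov Chain Transition Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to generate the transition counts of a long simulation of a finite Markov chain at little more than the cost of reading the chain. Suppose the chain is given as a list of its $m$ possible transitions, together with a bound $T$ on the mean time to reach the regeneration state from any state. The joint counts for $k$ independent tours can then be generated, within total variation distance $\varepsilon$, with a mean of $m\ln^{O(1)}(2mkT/\varepsilon)$ arithmetic operations and standard random variates. Neither reversibility nor rapid mixing is assumed. A similar bound, with the run length in place of $kT$, holds for one run of prescribed length.

The method groups transitions into blocks by treating the states in random order, and relies on known nearly linear solvers for linear equations. The exponent of the logarithm is an absolute constant, but a large one.

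## Introduction

Many outputs of a Markov chain simulation depend only on how often each transition occurs. Accumulated rewards, regenerative ratio estimates, the run length and the set of states visited are all of this kind. It is natural to ask what these counts cost if one does not insist on making the transitions one by one.

Fishman (1981, 1983) approached this question by running $k$ tours side by side and moving all tours that occupy a state with one binomial variate. For a fixed nearest neighbor chain he obtained a saving of order at least $k^{1/2}$, and he obtained more by correlating the tours. He also recorded that his guarantee weakens as the state space grows, and that correlation removes the usual basis for confidence intervals. His simulation takes as many steps as its longest tour, so it remains slow when tours are long.

Later work removes the dependence on tour length by eliminating states. This is the basis of kinetic path sampling (Athènes and Bulatov 1914, Sharpe and Wales 2020) and of a recent method that moves populations of walkers through triangular factors [19]. Elimination creates new transitions, and dense elimination has cubic cost. Kelner and Mądry (2009) and Schild (2018) skip parts of a walk on an undirected graph, but retain only the edges of first entry. *Mean* counts are available at nearly linear cost from the solvers of Cohen et al. (2018) and Ahmadinejad et al. (2019). A mean, however, does not give the distribution of a passage time, a maximum or an estimator.

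The present paper shows that a sample of all the counts is as cheap as their mean, up to logarithmic factors. The cost is linear in the number of possible transitions and polylogarithmic in everything else. Since the output has one entry per transition, only the logarithmic factor can be improved.

Section 1 states the result. Section 2 gives a method that is fast for chains that seldom return to a state. Sections 3 and 4 reduce an arbitrary chain to chains of that kind. Section 5 gives an illustration, Section 6 treats other stopping rules and Section 7 lists unresolved issues.

## 1. The Simulation Model

Consider a chain with transient states $V=\{1,\dots,n\}$ and absorbing state $0$. It is given by $m\ge n$ *arcs* $e=(x,y)$, $x\in V$, with probabilities $p_e$. Parallel arcs and self-loops are allowed. Let $P$ be the transition matrix restricted to $V$ and let $G=(I-P)^{-1}$. The input includes a number
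$$T\ge\max_x\sum_yG(x,y).$$
Start $\sigma(x)$ independent replications at each $x$, with $k=\sum_x\sigma(x)\ge1$. Let $N_e$ be the total number of times they use $e$ up to absorption. Tours of an irreducible chain fit this model after the regeneration state is split into a starting copy and an absorbing copy.

Cost is the number of operations on real numbers. A uniform, binomial, negative binomial, Poisson or gamma variate counts as one operation (see Devroye 1986).

**Theorem 1.** For $0<\varepsilon\le1/2$ one can generate a vector whose law is within total variation distance $\varepsilon$ of the law of $(N_e)$, at mean cost
$$m\ln^{O(1)}(2mkT/\varepsilon).$$
The implied constant is absolute.

The Appendix contains all proofs. Since the target law is that of independent tours, a confidence procedure based on these counts retains its coverage probability to within $\varepsilon$.

### Conventions

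Put $L=c\ln(2mkT/\varepsilon)$, where $c$ is a large absolute constant that is chosen last. The symbol $\Pi$ denotes any quantity bounded by $(2mkTL/\varepsilon)^{O(1)}$, with exponent independent of $c$. A quantity at most $\Pi e^{-L/2}$ is called *negligible*. The *weight* $p(\gamma)$ of a path $\gamma$ is the product of its arc probabilities. An *excursion* from $x$ is a path between two successive visits to $x$.

We use the following published result. It is Theorem 2 of Ahmadinejad et al. (2019), with the Eulerian solver of Cohen et al. (2018) as its subroutine.

> Let $A\ge0$ be an $n\times n$ matrix with $m$ nonzero entries and spectral radius below one. Let the entries of $(I-A)^{-1}$ be at most a given $K$. For a vector $b$ and $0<\xi<1$, one can find $v$ with $\|(I-A)v-b\|_\infty\le\xi\|b\|_\infty$ at mean cost $(m+n)\ln^{O(1)}(2nK/\xi)$.

The solver is randomized, but one can check the residual and repeat a failed call. We refer to one application as a *solve*.

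## 2. Making Transitions in Advance

Place at each state a stack of independent cards, each naming an outgoing arc with the appropriate probability. A replication leaves a state by reading the next card there (Diaconis and Fulton 1991). Friedrich and Levine (2013) accelerate growth models by predicting how many cards will be read and then correcting the prediction. The next result comes from predicting repeatedly, with a safety margin that is halved in each round.

**Theorem 2.** One can generate $(N_e)$ within total variation distance $\varepsilon$ at mean cost $(m+\operatorname{tr}G)L^{O(1)}$.

Thus the only remaining obstacle is recurrence. The trace is small if a replication seldom returns to a state, even when tours are long. In general, however, it can be of order $nT$.

## 3. Blocks in Random Order

Let $|w|$ denote the number of *distinct* states on a path $w$. Choose a state $z$ on $w$, and remove the part from the first to the last visit to $z$. This leaves one removed block and at most two subpaths. Count one for the block, and add the number of distinct states on each subpath. The total is
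$$y_z(w)=1+\#\{x:\text{first visited before }z\}+\#\{x:\text{last visited after }z\}.$$
Each pair of states contributes once to each of the two counts when we sum over $z$. Hence
$$\sum_{z\in w}y_z(w)=|w|+2\binom{|w|}{2}=|w|^2. \tag{1}$$
If one chooses $z$ uniformly and repeats on the remaining subpaths, the mean number of blocks is therefore exactly $|w|$, however long the path. For example, the path $a,b,a$ gives one or three blocks with equal probability.

Whether a visit is the last depends on the whole future. We therefore end a block when the path leaves a *region* from outside which a return is unlikely.

### Regions

Put $\delta=L^{-3}$ and $\kappa=L^{-8}$. Give the states of $V$ independent exponential keys with mean one. Let
$$t_1=0,\qquad t_{r+1}=t_r+\delta\max(t_r,1/n),$$
and let $S=O(L^4)$ be the first index with $t_S>L$. Let $V_r$ contain the states with keys above $t_r$, and put $V_0=V$. The *batches* are $B_r=V_r\setminus V_{r+1}$ for $1\le r<S$, and $B_S=V_S$.

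Write $s(z)$ for the batch of $z$, with $s(0)=0$. Order the states by batch, and within a batch by index. Denote this order by $\prec$.

For $y,z\in V_r$, let $f_z(y)$ be the probability of reaching $z$ from $y$ without leaving $V_r$. Unless stated otherwise, $r=s(z)$. Each $z\in V$ will receive a region $C_z$, and $C_0=V\cup\{0\}$. Write $x\sim_s y$ if $x$ and $y$ belong to the same regions among those of $B_1,\dots,B_s$. An arc $(x,y)$ with $x\not\sim_s y$ is called *$s$-cut*. No arc is $0$-cut.

**Theorem 3.** There are random regions, those of batch $r$ depending only on $V_r$, $B_r$ and independent randomness, with these properties.

(i) For $z\in B_r$ one has $z\in C_z\subseteq V_r$, and $f_z\le\kappa$ on $V_r\setminus C_z$.

(ii) Fix $s$ and $x$. Start the chain at $x$ and kill it outside $V_s$. The mean number of excursions from $x$ that use an $s$-cut arc, averaged also over keys and regions, is $O(L^{14})$.

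(iii) At mean cost $mL^{O(1)}$ one can compute sets that equal the regions except with negligible probability. The computed set for $z$ always contains $z$, and each state lies in at most $\omega=O(L^{14})$ computed sets.

The use of random keys to obtain small overlap follows Cohen (1997). Kyng and Sachdeva (2016) use a random order for approximate elimination.

### Blocks

Divide a path in $V_s$ *at level $s$* as follows. First break it at all $s$-cut arcs. Then treat the states $z$ in the order $\prec$. The subpaths remaining at any moment are called *stretches*. At the turn of $z$, remove from each stretch every maximal run of states in $C_z$ that contains $z$. Such a run is a *block* with *hub* $z$. It lies in
$$D(s,z)=\{y\succeq z:\ y\in C_z,\ y\sim_s z\}.$$

An arc $(x,y)$ from a block with hub $v$ to a block with hub $v'$ is *admissible* if it is $s$-cut, or if one of $x,y$ lies outside the region of the earlier of $v,v'$.

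A closed path is divided in the same way, read cyclically. Until it is broken, it forms one *circular* stretch. If it is removed whole, it is counted as having no blocks. Give each closed path $\gamma$ in $V_s$ of positive length the mass $\nu(\gamma)=p(\gamma)/\operatorname{length}(\gamma)$, and put
$$\tau_s=\sum_\gamma\nu(\gamma)\cdot(\text{number of blocks of }\gamma\text{ at level }s).$$

**Theorem 4.**

(i) Take any sets $C_z\ni z$ as regions. The division above is the only way to write a path as a sequence of subpaths joined by admissible arcs, each subpath having a hub $v$, visiting $v$ and lying in $D(s,v)$. The same holds for closed paths, where we require at least one joining arc. A closed path that is removed whole has no such representation.

(ii) For the regions of Theorem 3, $E\tau_s=O(nL^{14})$ for $0\le s\le S$.

Part (ii) is the central estimate. Counting transitions instead of blocks at level $0$ would give $\operatorname{tr}G-n$.

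## 4. Simulation by Skeletons

A *domain* is a pair $(s,z)$ with $0\le s\le s(z)$. Write $D=D(s,z)$. A *piece* is a path of positive length in $D$ that starts at $z$, ends at $z$, or both, and does not otherwise visit $z$. These are called outward pieces, inward pieces and loops, respectively. A *request* specifies a domain and two ends, and asks for a piece drawn with probability proportional to its weight. The original problem consists of $k$ inward requests in the domain $(0,0)$.

For $v\in D\setminus\{z\}$, the *child* domain is $(s(z),v)$. Its state set $D_v$ lies in $D\setminus\{z\}$. Indeed, $y\sim_{s(z)}v$ implies $y\in C_z$ and $y\sim_s z$, while $y\succeq v\succ z$.

Let $G_v$ be the analogue of $G$ for the chain killed outside $D_v$, and put
$$g_v=G_v(v,v),\qquad \alpha_v(y)=G_v(y,v)/g_v,\qquad \beta_v(x)=G_v(v,x).$$
A block with hub $v$ from $y$ to $x$ consists of an inward piece, some loops and an outward piece. The first is absent if $y=v$ and the last is absent if $x=v$. These blocks have total weight $\alpha_v(y)\beta_v(x)$.

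The *skeleton* of $(s,z)$ is a weighted graph. It has a vertex for each $v\in D\setminus\{z\}$, and two further vertices $a^-,a^+$ for each $a\in D$. Its arcs are as follows.

| Arc | One for each | Weight |
|---|---|---|
| $v\to v'$ | $e=(x,y)$ admissible at level $s(z)$, $x\in D_v$, $y\in D_{v'}$ | $\beta_v(x)p_e\alpha_{v'}(y)$ |
| $y^-\to v$ | $y\in D_v$ | $\alpha_v(y)$ |
| $v\to x^+$ | $x\in D_v$ | $\beta_v(x)$ |
| $z^-\to v$ | $e=(z,y)$, $y\in D_v$ | $p_e\alpha_v(y)$ |
| $v\to z^+$ | $e=(x,z)$, $x\in D_v$ | $\beta_v(x)p_e$ |
| $z^-\to z^+$ | $e=(z,z)$ | $p_e$ |

**Theorem 5.** Use the computed sets of Theorem 3(iii), and let $A$ denote the weight matrix of a skeleton.

(i) A request with ends $a,b$ can be met by drawing a skeleton walk from $a^-$ to $b^+$ in proportion to its weight, and filling in its blocks by independent requests in the child domains. Each block with hub $v$ receives an independent geometric number of loops with mean $g_v-1$.

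(ii) Every entry of $\sum_{j\ge0}A^j$ is at most $T$.

(iii) All skeletons together have $mL^{O(1)}$ vertices and arcs. The sum of $\operatorname{tr}(I-A)^{-1}$ over all skeletons has mean $nL^{O(1)}$.

The simulation treats the domains in the order of their hubs. For each domain it does the following.

1. Pool the requests received from all parent domains.
2. Generate the arc counts of the skeleton walks by Theorem 2. One call handles inward pieces and loops. A second call, with the arcs reversed, handles outward pieces.
3. Add the original arcs $e$ named by these skeleton arcs to the output.
4. Pass the resulting numbers of requests to the children. The total number of loops for a child is one negative binomial variate.

A child domain depends on its ancestors only through the batch of its parent. Each hub thus has at most $S+1$ domains, and the cost does not multiply with the depth of the recursion.

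## 5. An Illustration

Consider $d$ exponential servers in series, each with room for $b$ jobs. Arrivals are Poisson and are lost when the first station is full. A server waits while the next station is full. Suppose all rates are within a fixed ratio of each other. The uniformized chain has $n=(b+1)^d$ states and $O(dn)$ arcs.

From any state, at most $d^2b$ suitable service completions empty the system. Each has probability at least $1/(Cd)$ for a constant $C$. One may therefore take $T$ with $\ln T=O(d^2b\ln(2d))$. By Theorem 1, the counts for $k$ tours from the empty state cost
$$n\,\bigl(2bd\ln(2k/\varepsilon)\bigr)^{O(1)}.$$
They determine the regenerative estimate of mean queue length, the number of lost jobs and the largest population reached.

The bound requires no condition on the traffic intensity. In an overloaded system the mean tour length can be exponential in $b$, and both serial and side-by-side simulation pay for that length.

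## 6. More General Stopping Rules

**Theorem 6.** Consider a finite chain given by $m$ arcs and an initial state. Each of the following can be generated within total variation distance $\varepsilon\le1/2$.

(i) The transition counts and final state of one run of exactly $t\ge1$ steps, at mean cost $m\ln^{O(1)}(2mt/\varepsilon)$.

(ii) For a continuous time chain with exit rates at most $q$, the jump counts, occupation times and final state on $[0,t]$, at mean cost $m\ln^{O(1)}(2m(1+qt)/\varepsilon)$.

(iii) For an irreducible chain with all mean hitting times at most a given $T\ge1$, the first time at which all states have been visited, together with the counts up to that time, at mean cost $m\ln^{O(1)}(2mT/\varepsilon)$.

Part (i) allows periodic and reducible chains and involves no hitting time. For simple random walk on a connected undirected graph one may take $T=n^3$ in part (iii). Ding, Lee and Peres (2012) estimate the mean cover time of such a graph within a constant factor at nearly linear cost. Part (iii) samples the cover time itself at nearly linear cost.

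## 7. Unresolved Issues

### Implementation

The proofs make no attempt to reduce the exponent of the logarithm, and they do not establish a gain at practical sizes. The chain must be listed explicitly. The output does not include the order of the transitions.

### Many Replications with a Common Horizon

Theorem 1 allows many tours, whereas Theorem 6(i) treats one run. Suppose one could generate the state counts of $k$ replications at time $t$, within distance $1/10$, at cost $m\ln^{O(1)}(2mkt)$. One could then detect a triangle in any graph at nearly linear cost. The reduction adapts one of Potechin and Shallit (2020).

Take a simple graph on $1,\dots,n$ with no isolated vertices. Use a delay line to enter a uniformly chosen vertex $i$ at time $i$. Make three random walk steps through successive copies of the graph, ending at $j$. Then use a second delay line to pass through a marked state exactly $n-j+1$ steps later.

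This chain has size linear in that of the graph. It occupies the marked state at time $n+4$ exactly when $j=i$. That event has probability at least $n^{-4}$ if there is a triangle, and zero otherwise, so $k=n^5$ replications decide the question.

## APPENDIX

### Proof of Theorem 2

**Preliminary estimates.** One solve gives a row vector $\mu$ such that all entries of $\mu(I-P)$ lie in $[1,3]$. Then $\mu P\le\mu$ and $1\le\mu\le3nT$.

We also need $\hat g$ with $G(x,x)\le\hat g(x)\le2G(x,x)$. The method is that of Spielman and Srivastava (2011) and Cohen et al. (2016). The matrix $F=\operatorname{diag}(\mu)(I-P)$ has nonpositive off-diagonal entries and nonnegative row and column sums. Hence $(F+F^{\mathsf T})/2=R^{\mathsf T}R$ for an explicit $R$ with $O(m)$ nonzero entries, and
$$\|RF^{-1}1_x\|_2^2=F^{-1}(x,x)=G(x,x)/\mu(x).$$
A Johnson-Lindenstrauss projection with $O(L)$ rows, each requiring one solve, gives $\hat g$ except with negligible probability. We truncate $\hat g$ to $[1,2T]$.

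**Stacks.** Suppose $u(x)$ cards have been read at each $x$. Define the *balance*
$$b_u(x)=\sigma(x)+\#\{\text{cards read that point to }x\}-u(x).$$
Let $u^*$ count the cards read by serial simulation, so that $b_{u^*}=0$. We need two standard facts.

(a) If $u\le u^*$ and $b_u(x)>0$, then $u(x)<u^*(x)$. This holds because $b_u(x)\le u^*(x)-u(x)$.

(b) If $b_u\le0$, then $u\ge u^*$. Otherwise, consider the first time serial simulation needs card $u(x)+1$ at some $x$. It has then read $u'\le u$ cards, with $u'(x)=u(x)$, and $0<b_{u'}(x)\le b_u(x)$.

Starting from any $u\le u^*$, reading at states with positive balance therefore ends at $u^*$.

**Algorithm.** Start with $u=0$ and $\theta=e^L$. Call $x$ *heavy* if $\theta\mu(x)\ge800L\hat g(x)$, and *light* otherwise. Initially all states are heavy. While a heavy state exists, perform this round.

1. Compute $\hat\rho$ within $1$ of $b_uG$ in every entry.
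2. At each heavy $x$, read $\max(0,\lfloor\hat\rho(x)-\theta\mu(x)/4\rfloor)$ cards by multinomial sampling.
3. Halve $\theta$.
4. Read single cards at light states with positive balance until none remains.

There are $O(L)$ rounds. We claim that, except with negligible probability, every round starts with
$$u\le u^*,\qquad u^*-u\le\theta\mu\ \text{ at heavy states},\qquad b_u\le0\ \text{ at light states}. \tag{A.1}$$
For the first round this follows from Markov's inequality, since $E\sum_xu^*(x)\le kT$.

**Prediction error.** Fix a round and a heavy $x$. Put $g=G(x,x)$ and $f=G(\cdot,x)$, with $f(0)=0$. Then $0\le f\le g$ and $f-Pf=1_x$. When $u\le u^*$, multiplying the equation $b_{u^*}=0$ by $f$ gives
$$u^*(x)-u(x)=(b_uG)(x)+M,\qquad M=\sum\bigl(f(y')-Pf(y)\bigr), \tag{A.2}$$
where the sum is over the cards $(y,y')$ between $u$ and $u^*$. The variance of a term at $y$ is $v(y)$, where
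$$v=Pf^2-(Pf)^2=(2g-1)1_x-(I-P)f^2.$$
Consequently
$$Gv=(2g-1)f-f^2\le g^2,\qquad \mu v\le2g\mu(x).$$

For the analysis, condition on the history at the start of the round. The unread cards are still independent. Read them in *sorties*. A sortie reads one card at a heavy state with positive balance, and follows the cards for as long as it lands at light states with positive balance. Stop when no balance is positive, or when the next sortie would exceed $\theta\mu(y)$ sorties from its starting state $y$.

The terms in (A.2), taken over these cards, form a martingale. On the event (A.1), exactly the cards between $u$ and $u^*$ are read. Let $W$ be the sum of $v$ over the cards read.

The contribution to $W$ of a sortie from $y$ is stochastically at most $Z_y=\sum_{t<\zeta}v(X_t)$. Here $X_0=y$, and $\zeta$ is the first positive time at a heavy state or at $0$. Put $\phi(y)=EZ_y$. The Markov property and $Gv\le g^2$ give $EZ_y^j\le j!\,g^{2(j-1)}\phi(y)$, so
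$$E\exp(Z_y/2g^2)\le\exp(\phi(y)/g^2).$$
Since $\mu P\le\mu$, the chain started with measure $\mu$ on the heavy states has mean occupation at most $\mu$ before $\zeta$. Thus $\sum_{y\text{ heavy}}\mu(y)\phi(y)\le\mu v$. Applying the exponential bound to successive sorties shows that, except with probability $e^{-L}$,
$$W\le2\theta\mu v+2g^2L\le5\theta\mu(x)g.$$

Freedman's (1975) inequality for increments bounded by $g$ states that
$$\Pr(|M|\ge a,\ W\le w)\le2\exp\left(-\frac{a^2}{2(w+ga)}\right).$$
Since $\theta\mu(x)\ge800Lg$, we obtain $|M|\le\theta\mu(x)/8$ except with probability $3e^{-L}$.

**Conclusion.** Suppose this bound holds at every heavy state. Then step 2 keeps $u\le u^*$ and leaves
$$u^*(x)-u(x)\le3\theta\mu(x)/8+2\le\theta\mu(x)/2$$
at each heavy $x$. Steps 3 and 4 restore (A.1). A union bound over states and rounds proves the claim. At termination, (b) gives $u=u^*$.

When $x$ becomes light, fewer than $800L\hat g(x)$ of its cards remain to be read. Step 4 thus reads at most $800L\sum_x\hat g(x)$ cards in all, each at cost $O(L)$. Abandon the run if this budget is exceeded, or if $u(x)>e^L\mu(x)$ for some $x$. The stated cost follows. ∎

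### Proof of Theorem 3

Put $\ell_r=L/\max(t_r,1/n)$. For $r<S$, given $V_r$, its states join $B_r$ independently with a probability $q_r$ that satisfies
$$q_r\ell_r\le L^{-2}. \tag{A.3}$$

**Sparsity.** We first show that, except with negligible probability,
$$\sum_{z\in B_r}f_z(y)\le L\quad\text{for all }r\text{ and }y\in V_r. \tag{A.4}$$
The batch $B_S$ is empty except with probability $ne^{-L}$, so take $r<S$. Then $\ell_r\ge1$.

Consider the probability that the chain from $y$ visits more than $\ell_r$ distinct states without leaving $V_r$. It is zero if $t_r\le1/n$. Otherwise its mean over the keys is at most $e^{-t_r\ell_r}=e^{-L}$. Except with negligible probability, it is therefore at most $1/n$ for every $y$.

In that case $\sum_{z\in V_r}f_z(y)\le\ell_r+1$, where all $f_z$ refer to $V_r$. Given $V_r$, the sum in (A.4) then has independent terms in $[0,1]$ and mean at most $2L^{-2}$. By the exponential Markov inequality, it exceeds $L$ with probability at most $2e^{-L}$.

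**Construction.** We locate large values of $f_z$ by digit tests, as in Cormode and Muthukrishnan (2005). A *trial* retains each member of $B_r$ independently with probability $\kappa/(64L)$. For each binary position, one solve gives the probability, from every $y$, of reaching within $V_r$ a retained state whose index has digit $1$ there. Comparing these probabilities with $\kappa/16$ gives $y$ a binary label.

Suppose (A.4) holds and $f_z(y)\ge\kappa/8$. With probability at least $\kappa/(128L)$, the state $z$ is retained and the other retained states $z'$ satisfy $\sum f_{z'}(y)\le\kappa/32$. The label of $y$ is then $z$.

Make $\lceil128L^2/\kappa\rceil$ trials. Let $H_z$ consist of $z$ and the states that ever receive the label $z$. Except with negligible probability, $H_z$ contains $\{f_z\ge\kappa/8\}$ for every $z$. In the definition of the regions, though not in their computation, add any missing states to $H_z$.

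Let $f'_z(y)$ be the probability of reaching $z$ without leaving $H_z$, with $f'_z=0$ off $H_z$. Then $f_z-\kappa/8\le f'_z\le f_z$. Choose $\eta_z$ uniformly in $[\kappa/2,3\kappa/4]$, and put
$$C_z=\{y:f'_z(y)\ge\eta_z\}.$$
Part (i) follows.

Each state lies in $O(SL^2/\kappa)=O(L^{14})$ computed sets $H_z$. One solve on each $H_z$ therefore gives all $f'_z$ to accuracy $e^{-L}$, at total mean cost $mL^{O(1)}$. The probability that any value of $f'_z$ is that close to $\eta_z$ is negligible. This proves (iii).

**Crossings.** Let $z\in B_r$ and $x\in V_r$. Run the chain from $x$ and kill it outside $V_r$. Let $U$ count the excursions from $x$ that contain states both inside and outside $C_z$. We claim that, averaged over $\eta_z$,
$$EU=O(L)f_z(x)/\kappa. \tag{A.5}$$

Suppose $f_z(x)\le\kappa/4$. Then $x\notin C_z$, and the chain reaches $C_z$ with probability at most $2f_z(x)/\kappa\le1/2$. Summing a geometric series gives $EU\le4f_z(x)/\kappa$.

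Suppose $f_z(x)>\kappa/4$. From outside $H_z$, the probability of reaching $x$ is at most $(\kappa/8)/f_z(x)\le1/2$. Divide the run into phases, each starting at $x$ and ending on exit from $H_z$. On average there are at most two phases, and at most one excursion that leaves $H_z$.

Within a phase, $f'_z(X_t)$ is a nonnegative supermartingale. Each counted excursion inside the phase makes an upcrossing of the interval between $f'_z(x)$ and $\eta_z$. Doob's inequality bounds the mean number of upcrossings of $[a,b]$ by $a/(b-a)$. Hence
$$E(U\mid\eta_z)\le1+\min\left(T,\frac{2\kappa}{|f'_z(x)-\eta_z|}\right).$$
The average over $\eta_z$ is $O(1+\ln T)$, which proves (A.5).

For $r\le s$, killing outside $V_s$ can only decrease $U$. Sum (A.5) over $z\in B_1\cup\dots\cup B_s$ and use (A.4). The result is $O(SL^2/\kappa)=O(L^{14})$. The event that (A.4) fails contributes a negligible amount. ∎

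### Proof of Theorem 4

**Part (i).** Consider an arc between two blocks that is not $s$-cut. When the earlier of their hubs was treated, both ends of the arc were in one stretch. By maximality, they are not both in the region of that hub. The arc is therefore admissible.

Conversely, take a representation of the stated kind. Suppose its subpaths with hubs before $z$ are the blocks already removed. A subpath with hub $z$ contains no $s$-cut arc, so it lies in one stretch. It also lies in $C_z$ and contains $z$. A position adjacent to it is across an $s$-cut arc, or in an earlier block, or, by admissibility, outside $C_z$. The subpath is thus a block.

Every remaining visit to $z$ lies in such a subpath, since $z\notin D(s,v)$ for $v\succ z$. Induction on $z$ proves uniqueness. The argument is local and applies also to closed paths.

**Part (ii).** Rotation invariance gives the following rule. The $\nu$-integral of a sum over the positions of a closed path equals the sum, over closed paths $\gamma$, of $p(\gamma)$ times the term at the initial position. In particular, the integral of the length is at most $nT$.

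At any stage define
$$\Phi=\int\Bigl(\text{number of blocks so far}+\sum_{\text{stretches }w}|w|\Bigr)d\nu .$$
Its final value is $\tau_s$.

*Initial value.* Break the paths at the $s$-cut arcs. Let $a$ be the probability of returning from $x$ to $x$ within $V_s$. The closed paths through $x$ have mass $\sum_{i\ge1}a^i/i\le\ln T$, which bounds the contribution of $x$ from circular stretches.

On a broken path, the number of stretches containing $x$ equals the number of excursions from $x$ that use an $s$-cut arc. Its integral is the total weight of these excursions times $1/(1-a)$. This is the mean bounded in Theorem 3(ii). Initially, therefore, $E\Phi=O(nL^{14})$.

A stretch containing $z\in B_s$ lies wholly in $C_z$, so batch $s$ removes whole stretches and does not increase $\Phi$. Now fix $r>s$ and condition on all earlier batches and their regions.

*Escapes.* For $z\in B_r$, let $J_z(w)$ count the excursions from $z$ in the stretch $w$ that leave $C_z$. Let $R(z)$ be the integral of the number of stretches containing $z$ before batch $r$, so that $\sum_zR(z)\le\Phi$. We claim that, for every outcome of batch $r$ and its regions,
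$$\int\sum_wJ_z(w)^2\,d\nu\le2\kappa\,(R(z)+1). \tag{A.6}$$

Let $\Gamma_z$ consist of the closed paths at $z$, including the empty one, that stay in $V_r$ and use no $s$-cut arc. Let $g$ be their total weight. Then $p/g$ is the law of the correspondingly killed chain up to its last visit to $z$. By Theorem 3(i), its number $J$ of escaping excursions satisfies $\Pr(J\ge i)\le\kappa^i$. Hence $EJ\le\kappa/(1-\kappa)$ and $EJ^2\le2\kappa$.

For a stretch that is not circular, start the closed path at the first visit to $z$ in that stretch. It factors as $\gamma_1\gamma_2$, where $\gamma_1\in\Gamma_z$ ends at the last such visit. Replacing $\gamma_1$ by any member of $\Gamma_z$ changes neither the $s$-cut arcs nor the earlier blocks. Indeed, the replacement contains no earlier hub, and every earlier block stops short of its two ends. The sum over $\gamma_1$ therefore factors out, and these stretches contribute at most $R(z)EJ^2$.

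For a circular stretch, start the path at an escaping excursion. The total weight of such excursions is $EJ/g$, and the rest of the path is an arbitrary member of $\Gamma_z$. These stretches contribute $EJ\cdot E(1+J)\le2\kappa$. This proves (A.6).

*One batch.* Let $Y(w)$ be the number of blocks that batch $r$ removes from $w$, plus the sum of $|w'|$ over the stretches $w'$ that it leaves. Let $j$ be the number of members of $B_r$ on $w$, and put $J(w)=\sum_{z\in B_r}J_z(w)$.

If $j=0$, then $Y=|w|$. If $z$ is the only member and $J(w)=0$, a single block covers all visits to $z$, so $Y\le y_z(w)$. For circular $w$ this case gives $Y=0$, and we put $y_z(w)=0$.

In general, let $Q$ be one plus the number of blocks removed from $w$ so far. At most $Q$ stretches remain, so treating $z$ increases $Q$ by at most $Q+J_z(w)$. Finally $Q\le2^j(1+J(w))$, and $Y\le2Q|w|$.

Combining these cases, and using $2^{j+2}J_z\le\sqrt\kappa\,4^{j+1}+J_z^2/\sqrt\kappa$, gives
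$$
\begin{aligned}
Y(w)\le{}&|w|1_{j=0}+\sum_{z\in w}y_z(w)1_{B_r\cap w=\{z\}}\\
&+|w|\bigl(2^{j+1}1_{j\ge2}+\sqrt\kappa\,j4^{j+1}\bigr)
+\frac{|w|}{\sqrt\kappa}\sum_{z\in B_r}J_z(w)^2 .
\end{aligned}\tag{A.7}
$$

Call $w$ *short* if $|w|\le\ell_r$. This is possible only for $r<S$. By (A.3), $j$ is then binomial with mean at most $L^{-2}$. By (1), the first line of (A.7) has mean at most $|w|\Pr(j\le1)\le|w|$. The next term has mean $O(L^{-4})|w|$. By (A.6), the last term, integrated over short stretches, has mean at most
$$2\ell_rq_r\sqrt\kappa\,(\Phi+n)=O(L^{-6})(\Phi+n).$$

For the remaining stretches, bound $Y(w)$ by the number of positions in $w$. From any such position, the first $\lceil\ell_r/2\rceil$ distinct states met in one of the two directions all lie in $V_r$. For a fixed closed path in $V$ and a fixed position, this has unconditional probability at most $2e^{-L/2}$. These stretches thus contribute at most $2nTe^{-L/2}$ on average.

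It follows that
$$E\Phi_{\rm after}\le\bigl(1+O(L^{-4})\bigr)E\Phi_{\rm before}+O(nL^{-4}).$$
There are $O(L^4)$ batches, so $E\tau_s=O(nL^{14})$. ∎

### Proof of Theorem 5

Delete the visits to $z$ from the ends of a piece. What remains, if anything, is a path in $D\setminus\{z\}$. By Theorem 4(i) and the inclusion $D_v\subseteq D\setminus\{z\}$, pieces correspond one to one to skeleton walks with their blocks filled in. Each block splits uniquely at the visits to its hub, and weights multiply. This proves (i).

Now fill in a walk between any two skeleton vertices. If it starts at a hub, start the path at that hub. If it ends at a hub, end the path at the first visit to that hub in its block. By uniqueness, different filled walks give different paths. Their total weight is thus at most an entry of $G$, or at most $1$ for paths ending at $0$. This proves (ii).

Each hub has at most $S+1$ domains, and each state lies in at most $\omega$ regions. An original arc therefore appears in $O(S\omega)$ domains, and gives $O(\omega^2)$ skeleton arcs in each. This proves the size bound.

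The trace is the number of vertices plus the weight of the closed skeleton walks of positive length. Fill in such a walk and start the resulting closed path at the first joining arc. By Theorem 4(i), this map is one to one. By the rotation rule, the weight is at most the $\nu$-integral of the number of blocks at level $s(z)$ over closed paths in $C_z$.

A closed path lies in at most $\omega$ regions. The sum over all domains is thus at most $(S+1)\omega\sum_s\tau_s$, and Theorem 4(ii) applies. If the computed sets differ from the regions, (ii) bounds the total by $\Pi$, so that event contributes a negligible amount. ∎

### Proof of Theorem 1

By Theorem 5(i), the procedure of Section 4 is exact if the skeleton walks and loop numbers have their exact laws. It terminates because the hub of a child follows that of its parent. Pooling is valid because requests are conditionally independent, with laws that depend only on their domains and ends. It remains to turn the skeletons into Markov chains using approximate solves. Put $\xi=e^{-L}$.

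**The chains.** Two solves per domain give $g_v\ge1$ and all skeleton weights to accuracy $\xi$. Round each weight downward, keeping it nonnegative.

For walks ending at $z^+$, let $A$ now denote the weight matrix on the other vertices, and let $h$ be the vector of weights into $z^+$. Let $\tilde A\le A$ and $\tilde h\le h$ be the computed versions. The total weight of the walks from a vertex is its entry in $\psi=(I-A)^{-1}h$.

One solve gives $\tilde\psi$ with
$$(I-\tilde A)\tilde\psi=\tilde h+\rho,\qquad \xi\le\rho\le3\xi .$$
Put $\tilde\psi(z^+)=1$. Give an arc $a\to b$ of computed weight $\tilde w$ the probability $\tilde w\tilde\psi(b)/\tilde\psi(a)$. Add an absorbing *error arc* of probability $\rho(a)/\tilde\psi(a)$. The probabilities at each vertex sum to one. Outward pieces are treated in the same way on the reversed skeleton, with $z^-$ as the terminal vertex.

The transient matrix of this chain is similar to $\tilde A$ by a diagonal matrix. Its fundamental matrix therefore has trace at most $\operatorname{tr}(I-A)^{-1}$. Since $\xi\le\tilde\psi\le\Pi$, Theorem 5(ii) bounds its mean absorption times by $\Pi/\xi$.

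**Error.** By Theorem 5(ii) and the resolvent identity, rounding reduces the total weight of the walks from any vertex by at most $\Pi\xi$, and $\|\tilde\psi-\psi\|_\infty\le\Pi\xi$. A walk from $a$ has probability equal to its computed weight divided by $\tilde\psi(a)$. Its law is therefore within $\Pi\xi/\psi(a)$ of the exact law. This is negligible when $\psi(a)\ge\sqrt\xi$. Each geometric loop number is within $\xi$ of its exact law, by monotone coupling.

In the exact procedure, the pieces with a given hub share no transition, and the blocks with a given hub share no position. The mean total number of pieces and blocks is thus $O(nkT)$.

A request of a given type with $\psi(a)<\sqrt\xi$ requires one of the original trajectories to traverse a path from a family of total weight below $\sqrt\xi$. By the Markov property, the mean number of such traversals is at most $kT\sqrt\xi$. There are at most $\Pi$ types.

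Coupling the exact and approximate procedures request by request now shows that they agree except with negligible probability. The event that there are more than $e^L$ requests is also negligible. Abandon the run if that happens, or if an error arc is used.

Finally, generate each pooled vector of skeleton counts by Theorem 2, with tolerance $\xi$. There are $O(nS)$ calls, so the added error is negligible. For large $c$ the total error is at most $\varepsilon$.

**Cost.** Each call has logarithmic parameter $O(L)$. Its mean cost is thus $L^{O(1)}$ times the size of its skeleton plus its trace. By Theorem 5(iii), the total has mean $mL^{O(1)}$.

The regions cost $mL^{O(1)}$ by Theorem 3(iii). The classes of $\sim_s$ are found by sorting the lists of regions that contain each state. The remaining solves have total size $mL^{O(1)}$. ∎

### Proof of Theorem 6

For (i), take $L=c\ln(2mt/\varepsilon)$, and suppose $r$ steps remain. If $r\le2L$, simulate them directly. Otherwise kill the chain before each step with probability $L/r$, and apply Theorem 1 with $k=1$, $T=t$ and tolerance $e^{-L}$. The counts give the length of this segment, and the killing arc gives its final state. Continue from there.

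A segment exceeds $r$ steps with probability at most $e^{-L}$. It has at least $r/(4L)$ steps with probability at least $1/2$. Hence $O(L^2)$ segments complete the run without overshoot, except with probability $O(L^2e^{-L})$. Abandon the run otherwise. The segment lengths are independent of the trajectory, so the sum of the counts has the required law within $\varepsilon$.

For (ii), apply (i) to the uniformized chain with a Poisson number of steps of mean $qt$. Given its trajectory, the holding times are uniform spacings of $[0,t]$. The occupation times are therefore $t$ times a Dirichlet vector whose parameters are the numbers of visits.

For (iii), choose an unvisited state uniformly, make it absorbing and apply Theorem 1 from the current state. Repeat until no unvisited state remains. In the exact procedure every stage ends at a first visit, so the last stage ends exactly at the cover time.

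The chosen state has a uniform rank in the order in which the unvisited states will be reached. Their mean number is thus at least halved in each stage. Hence $\lceil\log_2(2n/\varepsilon)\rceil$ stages suffice except with probability $\varepsilon/2$. Dividing the remaining tolerance equally among these stages completes the proof. ∎
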